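\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Lipschitzian Regularity for Almost Every Endpoint under
Tonelli--Morrey Conditions:\\ True in Dimension Two, False in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Lagrange problem with unrestricted controls, coercivity and growth
conditions of Tonelli--Morrey type force optimal controls to be bounded,
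unless they are abnormal. We ask whether this exception is negligible: with
the initial point and the time interval fixed, are all optimal controls
bounded for almost every final point? Under such conditions we prove that
they are, for general nonlinear dynamics, if the state dimension $n$ is at
most two, or if the data are $C^1$ and the dynamics has rank at least $n-1$
in the control. Both bounds are sharp. We construct a $C^\infty$
time-dependent control-affine problem in $\R^3$, with a convex but not
strictly convex Lagrangian, whose optimal controls are all unbounded for every
final point of an open set outside countably many surfaces. In two further
$C^\infty$ time-dependent examples all optimal controls are unbounded for a
set of final points of positive measure. One is a problem in $\R^4$ with cost
$\int u^2$, which has a Lavrentiev gap at each of these points. In the other,
the dimension is large, the Lagrangian is again merely convex, and the
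controlled vector fields generate a Carnot group.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Fix an interval $[a,b]$, a point $A\in\R^n$ and a control system
$\dot x=\varphi(t,x,u)$ with $u\in\R^r$. For each $B\in\R^n$ we minimize
$\int_a^bL(t,x,u)\dd t$ over the trajectories that join $A$ to $B$. Existence
theorems deliver integrable optimal controls \cite{Cesari}, whereas the
classical maximum principle and the usual numerical schemes presuppose bounded
ones. The difference is real even in the calculus of variations
\cite{BallMizel}. One therefore looks for conditions under which optimal
controls are bounded, so that minimizing trajectories are Lipschitzian.

Such conditions were given by Clarke and Vinter for the calculus of variations
and for linear dynamics \cite{CV85,CV90}, and by Sarychev and Torres for
control-affine dynamics \cite{ST}; see \cite{BM} for more recent work. For
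general nonlinear dynamics, Torres obtained the following result by
reparameterizing time.

\begin{theorem}[\cite{Torres}]
\label{t:torres}
Let $L\ge\theta(\|\varphi\|)$, with $\theta$ superlinear and bounded below,
let $\|\varphi\|\to\infty$ as $\|u\|\to\infty$, and suppose that
\[
|L_t|,\ \|L_x\|\le c|L|+k,\qquad \|\varphi_t\|\le c\|\varphi\|+k,\qquad
\|(\varphi_i)_x\|\le c|\varphi_i|+k\quad(1\le i\le n).
\]
Then every optimal control which is not an abnormal extremal control is
essentially bounded.
\end{theorem}

The paper \cite{Torres} closes by asking how Lipschitzian regularity is
related to abnormality, and how it might be established for abnormal
minimizers. It cannot hold for every endpoint. For instance, the system
$\dot x=u$, $\dot p=(x^3-t^2)^2$ is steered from $(0,0)$ to $(1,0)$ on $[0,1]$
only by $u=\frac23t^{-1/3}$. But this example depends on the exact value
$p(1)=0$, and it is natural to hope that such accidents are negligible. This
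is the question we study:

\begin{quote}
\emph{Under coercivity and the growth conditions, are all minimizers, abnormal
ones included, Lipschitzian for almost every $B$?}
\end{quote}

Several results support this hope. Problems with inequality constraints are
calm for almost every value of the right-hand side \cite[Ch.~6]{Clarke}. For
quadratic costs, under a Lie bracket condition, the value function is smooth
on an open dense subset of the interior of the attainable set
\cite{Agrachev,BB}. In sub-Riemannian geometry, Rifford \cite{Rifford} proved
that abnormal minimizers reach only a null set when their Goh-rank is at most
one. In the other direction, Lerario, Rizzi and Tiberio \cite{LRT} and Wang
and Zelenko \cite{WZ} have disproved the Sard conjecture for abnormal curves
that are not required to minimize. No sub-Riemannian example can answer our
question negatively, however, since there minimizers of the energy have
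constant speed.

We show that the answer depends on the dimension, and that where it is
negative, unbounded optimal controls can be the rule.

\begin{enumerate}
\item The answer is yes if $n\le2$. It is also yes if the data are $C^1$ and
$\varphi_u$ has rank at least $n-1$ everywhere (Theorem~\ref{t:positive}).
Coercivity is required locally uniformly in $(t,x)$. Neither convexity nor
controllability is assumed.
\item For $n=3$ there is a $C^\infty$ problem, satisfying the hypotheses of
Theorem~\ref{t:torres}, whose optimal controls are all unbounded for
\emph{almost every}, and also for \emph{Baire generic}, $B$ in an open set
(Theorem~\ref{t:three}). Its dynamics is control-affine and its Lagrangian is
convex, but not strictly convex, in $u$.
\item For $n=4$ and $L=u^2$ there is a $C^\infty$ control-affine system with
unbounded optimal controls and a Lavrentiev gap for a set of endpoints of
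positive measure (Theorem~\ref{t:quadratic}).
\item The bracket generating condition is no remedy. In large dimension, with
a $C^\infty$ drift and a $C^\infty$ convex, not strictly convex, Lagrangian,
all optimal controls can be unbounded for a set of endpoints of positive
measure although the controlled fields generate a Carnot group
(Theorem~\ref{t:carnot}).
\end{enumerate}

The problem is formulated in Section~\ref{s:form}. In Section~\ref{s:value} we
use the reparameterized problem of \cite{Torres} to show that, in the cases of
item~1, an unbounded optimal control makes the value function fall with
infinite slope in a half-space of directions. This can happen only on a null
set (Section~\ref{s:positive}). The idea of applying a theorem of
Denjoy--Young--Saks type to a value function is taken from \cite{Rifford}.

The examples are time dependent, as \cite{Torres} allows, and share the tools
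of Section~\ref{s:tools}. In each of them a trajectory follows an unbounded
arc and then writes its endpoint digit by digit. Filling an interval with
critical values by infinitely many discrete choices is Kupka's device
\cite{Kupka}, which also underlies \cite{LRT}. Our difficulty is optimality:
leaving the unbounded arc saves far more cost than it displaces the endpoint.
We overcome it by making the displacement depend on the digits, in the manner
of a Nikodym set \cite{Nikodym} (Sections~\ref{s:three}--\ref{s:carnot}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Formulation of Problem $\mathbf{(P_B)}$}
\label{s:form}

The data $a<b$, $A\in\R^n$, $L:\R\times\R^n\times\R^r\to\R$ and
$\varphi:\R\times\R^n\times\R^r\to\R^n$ are fixed, and $B\in\R^n$ is a
parameter.

\medskip
\noindent\textbf{Problem $\mathbf{(P_B)}$.}
\begin{gather*}
\int_a^bL(t,x(t),u(t))\dd t\longrightarrow\min,\qquad
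x(\cdot)\in W_{1,1},\quad u(\cdot)\in L_1,\\
\dot x(t)=\varphi(t,x(t),u(t))\ \text{ a.e.},\qquad x(a)=A,\quad x(b)=B .
\end{gather*}

We write $V(B)$ for the infimum. A \emph{minimizer} is an admissible pair
whose cost is finite and equal to $V(B)$. We use the following hypotheses. In
(H2) and (H3), $(t,x)$ ranges over an arbitrary compact set, on which $\theta$
and $c$ may depend.

\begin{description}
\item[(H1) smoothness] $L$, $\varphi$ and their first derivatives with respect
to $(t,x)$ are continuous.
\item[(H2) coercivity] $L\ge\theta(\|\varphi\|)$, where $\theta$ is bounded
below and $\theta(s)/s\to+\infty$ as $s\to+\infty$; and $\|\varphi\|\to\infty$
as $\|u\|\to\infty$, uniformly in $(t,x)$.
\item[(H3) growth] $|L_t|+\|L_x\|+\|\varphi_t\|+\|\varphi_x\|\le c\,(1+|L|)$.
\end{description}

Since (H2) gives $\|\varphi\|\le L+\mathrm{const}$, condition (H3) follows
from the growth conditions of Theorem~\ref{t:torres}. By (H1) and (H2), a
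trajectory is Lipschitzian if and only if its control is essentially bounded.

\begin{definition}
The endpoint $B$ is \emph{irregular} if some minimizer of $(P_B)$ has a
control which is not essentially bounded. It is \emph{totally irregular} if
$(P_B)$ has minimizers and none of them has an essentially bounded control.
\end{definition}

The letter $C$ denotes positive constants which may change from line to line.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Relation Between Unbounded Controls and the Value Function}
\label{s:value}

Assume (H1)--(H3) and let $(\tilde x,\tilde u)$ be a minimizer of $(P_B)$.
Following \cite{Torres}, consider on $a\le\tau\le b$ the system
\begin{equation}
\label{e:aux}
t'=v,\quad y'=\varphi(t,y,w)\,v,\quad j'=L(t,y,w)\,v,\qquad
(t,y,j)(a)=(a,A,0),
\end{equation}
where $v$ is close to $1$ in $L_\infty$ and $w=\tilde u(\tau)$. If the data
are $C^1$ in all variables, we also allow $w=\tilde u+\omega$, where $\omega$
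is small in $L_\infty$ and vanishes outside a fixed set $S$ of positive
measure on which $\tilde u$ is bounded. Let $\cE$ be the map that sends $v$,
or $(v,\omega)$, to $(t(b),y(b),j(b))$. If $t(b)=b$, composition with the
inverse of the bi-Lipschitz map $t(\cdot)$ gives an admissible pair for
$(P_{y(b)})$ of cost $j(b)$. Thus
\begin{equation}
\label{e:compare}
t(b)=b\quad\Longrightarrow\quad V(y(b))\le j(b).
\end{equation}

The map $\cE$ is $C^1$ near $v=1$, $\omega=0$. Indeed, let $(t,y)$ be within
distance one of $(\tau,\tilde x(\tau))$. By (H2), (H3) and Gronwall's
inequality along segments, $L$, $\varphi$ and their $(t,x)$-derivatives at
$(t,y,\tilde u(\tau))$ are bounded by the integrable function
$C(1+|L(\tau,\tilde x(\tau),\tilde u(\tau))|)$. On $S$ all arguments stay in a
compact set. By dominated convergence the integral form of \eqref{e:aux} is a
$C^1$ equation in the space of continuous functions. Its linearization is an
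invertible Volterra operator, so the implicit function theorem applies.

Let $H=\psi_0L+\psi\cdot\varphi$. To a covector
$\lambda=(\pi(b),\psi(b),\psi_0)\in\R^{n+2}$ associate the solution of
$\dot\pi=-H_t$, $\dot\psi=-H_x$ along $(\tilde x,\tilde u)$ with these
terminal values. Variation of constants gives, at $v=1$, $\omega=0$,
\[
\lambda\cdot D\cE(\delta v,\delta\omega)
=\int_a^b(\pi+H)\,\delta v\dd\tau+\int_SH_u\,\delta\omega\dd\tau ,
\]
the last term being present only when $\omega$ is. Let $N$ be the annihilator
of the range of $D\cE$. For $\lambda\in N$ we have $\pi+H=0$ almost
everywhere.

\begin{lemma}
\label{l:corank}
Suppose that $\tilde u\notin L_\infty$. Then every nonzero $\lambda\in N$ has
$\psi_0=0$ and $\psi(b)\ne0$, and $\dim N\le n-1$. If the data are $C^1$ and
$\operatorname{rank}\varphi_u\ge n-1$ everywhere, then $\dim N\le1$.
\end{lemma}

\begin{proof}
If $\psi_0\neq0$ we may take $\psi_0=-1$. Then
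$L=\pi+\psi\cdot\varphi\le C(1+\|\varphi\|)$ along the minimizer, and (H2)
makes $\tilde u$ bounded; this is the argument of \cite{Torres}. So
$\psi_0=0$, and $\psi$ solves a homogeneous linear equation. If $\psi(b)=0$,
then $\psi\equiv0$ and $\pi=-\psi\cdot\varphi\equiv0$. Hence
$\lambda\mapsto\psi(\tau)$ is injective on $N$ for every $\tau$.

If $\dim N=n$, the equations $\psi\cdot\varphi=-\pi$ for a basis of $N$ show
that $\varphi(\tau,\tilde x,\tilde u)$ agrees almost everywhere with a
continuous function. Again $\tilde u$ would be bounded. Finally, in the $C^1$
case there is $\tau\in S$ at which $\psi(\tau)\,\varphi_u=0$ for all members
of a basis of $N$. This gives the last assertion.
\end{proof}

\begin{lemma}
\label{l:descent}
If $\tilde u\notin L_\infty$ and $\dim N\le1$, there is a unit vector $e$ such
that, for every $\gamma\in(0,1)$,
\begin{equation}
\label{e:fall}
\frac{V(B+h)-V(B)}{\|h\|}\longrightarrow-\infty
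\qquad\text{as }h\to0\text{ with }e\cdot h\ge\gamma\|h\|>0 .
\end{equation}
\end{lemma}

\begin{proof}
If $N=0$, the image of $\cE$ contains a neighbourhood of $(b,B,V(B))$, which
contradicts \eqref{e:compare}. So $N$ is spanned by a covector $(\pi(b),e,0)$
with $\|e\|=1$. Use orthonormal coordinates $h=(h',h_n)$ with $h_n=e\cdot h$.
The map obtained from $\cE$ by omitting the component $y_n(b)$ has a
surjective derivative, hence a local $C^1$ right inverse. Evaluate this
inverse at $(b,B'+h',V(B)-\varepsilon)$ and write the omitted component as
$B_n+\phi(h',\varepsilon)$. The function $\phi$ is $C^1$ and $\phi(0,0)=0$.
Also $D\phi(0,0)=0$, because $t(b)$ is held fixed and $(\pi(b),e,0)\in N$. By
\eqref{e:compare},
\[
V\bigl(B+(h',\phi(h',\varepsilon))\bigr)\le V(B)-\varepsilon .
\]
Fix a small $\varepsilon_0>0$. Then $\phi(0,\varepsilon_0)\neq0$, and after
replacing $e$ by $-e$ if necessary, $\phi(0,\varepsilon_0)>0$. Let $M>0$. For
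small $h\neq0$ with $h_n\ge\gamma\|h\|$ we have
$\phi(h',M\|h\|)<h_n<\phi(h',\varepsilon_0)$. So $h_n=\phi(h',\varepsilon)$
for some $\varepsilon\ge M\|h\|$, and $V(B+h)\le V(B)-M\|h\|$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The Regularity Result}
\label{s:positive}

\begin{theorem}
\label{t:positive}
Assume \textup{(H1)--(H3)} and one of the following conditions:
\begin{itemize}
\item[\textup{(a)}] $n\le2$;
\item[\textup{(b)}] $L$ and $\varphi$ are $C^1$ and
$\operatorname{rank}\varphi_u\ge n-1$ everywhere.
\end{itemize}
Then the irregular endpoints form a Lebesgue null set. That is, for almost
every $B$ all minimizing trajectories of $(P_B)$, normal or abnormal, are
Lipschitzian.
\end{theorem}

\begin{proof}
By Lemmas~\ref{l:corank} and \ref{l:descent}, every irregular $B$ satisfies
\eqref{e:fall}. The quotient in \eqref{e:fall} therefore tends to $-\infty$
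within some closed convex cone $\Gamma$ spanned by a rational basis of $\R^n$.
We can thus split the irregular endpoints into countably many sets $E$, each
with a single cone $\Gamma$, such that $V$ is bounded on $E$ and
\[
B_1,B_2\in E,\quad B_2-B_1\in\Gamma\quad\Longrightarrow\quad V(B_2)\le V(B_1).
\]
For the last property, fix a radius within which the quotient is negative and
take pieces of smaller diameter. Put
\[
U(x)=\inf\{V(B):B\in E,\ x-B\in\Gamma\},
\]
with the value $\sup_EV$ when there is no such $B$. Then $U$ is finite, $U=V$
on $E$, and $U(x+h)\le U(x)$ for $h\in\Gamma$.

A real function on $\R^n$ which is nonincreasing in each coordinate is
Fr\'echet differentiable almost everywhere \cite{CC}. This applies to $U$ in
the basis spanning $\Gamma$. If $E$ had positive outer measure, it would
contain a point $B$ of outer density one at which $U$ is differentiable. Other
points of $E\cap(B+\Gamma)$ would accumulate at $B$, and along them the
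quotient in \eqref{e:fall} would be bounded. This contradiction shows that $E$
is null.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{An Unbounded Arc and a Slalom}
\label{s:tools}

In the examples below the dynamics is affine in the control, $L$ is convex and
quadratically coercive in the control, and trajectories of bounded cost stay
in a bounded set. By the direct method \cite{Cesari}, $(P_B)$ then has a
minimizer whenever $V(B)<\infty$. The \emph{energy} of a path $x(\cdot)$ is
$\int\|\dot x\|^2\dd t$.

Fix an even $C^\infty$ function $\Lambda$ which vanishes on $[-1,1]$, with
$0\le\Lambda''\le2$ everywhere and $\Lambda''=2$ outside $[-2,2]$. Thus
$\Lambda\ge0$ and $\Lambda(u)\ge u^2/2-4$. Let $\xi(t)=t^{2/3}$ on
$[0,\frac12]$, and continue $\xi$ affinely to $\xi(2)=0$. Then $|\dot\xi|\le1$
on $[\frac13,2]$. Put
\[
J_0=\int_0^2\Lambda(\dot\xi)\dd t<\infty,\qquad P(t,x)=\chi(t,x)\,(x^3-t^2)^2,
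\]
where $\chi\ge0$ is smooth, has compact support in $\{t<\frac12\}$, and equals
$1$ on $[0,\frac13]\times[-2,2]$. Note that $P(t,\xi(t))\equiv0$.

\begin{lemma}
\label{l:arc}
Let $x:[0,2]\to\R$ have $x(0)=0$ and energy at most $E$, and let
$z=\int_0^2P(t,x(t))\dd t$. If $z=0$, then $\dot x=\frac23t^{-1/3}$ almost
everywhere on $[0,\frac13]$. In all cases
\[
\int_0^2\Lambda(\dot x)\dd t\ge J_0-C_E\,z^{1/24},
\]
where $C_E$ depends only on $E$.
\end{lemma}

\begin{proof}
Let $m=\max_{[0,1/3]}|x-\xi|$ and $m_1=\min(m,1)$. The function $x-\xi$
vanishes at $0$ and is $\frac12$-H\"older with a constant depending on $E$. So
$m\le Cm_1$, and $m_1/2\le|x-\xi|\le m_1$ on a subinterval of $[0,\frac13]$ of
length at least $m_1^2/C$. Since $|x^3-\xi^3|\ge|x-\xi|^3/4$, we get
$m_1^8\le Cz$. This settles the case $z=0$, and more generally the case $m=0$.

The function $\gamma=\Lambda'(\dot\xi)$ is nonincreasing, vanishes for
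$t\ge\frac13$, and is at most $2t^{-1/3}$. Let $0<\delta\le\frac13$. We use
convexity, then the Cauchy--Schwarz inequality on $[0,\delta]$ and integration
by parts on $[\delta,\frac13]$:
\[
J_0-\int_0^2\Lambda(\dot x)\dd t\le\int_0^{1/3}\gamma\,(\dot\xi-\dot x)\dd t
\le C\delta^{1/6}+4m\,\delta^{-1/3}.
\]
For $\delta=m_1^2/3$ this is at most $Cm_1^{1/3}\le Cz^{1/24}$.
\end{proof}

The second tool makes a path choose infinitely many labels by passing between
obstacles. Let $\cN_k$, $k\ge1$, be finite nonempty sets of labels whose sizes
grow at most polynomially in $k$. For each $k\ge2$ declare some pairs in
$\cN_{k-1}\times\cN_k$ to be legal. A finite or infinite word
$\alpha_1\alpha_2\dots$, with $\alpha_k\in\cN_k$, is \emph{legal} if all its
consecutive pairs are. Let $d=2$; if all pairs are legal we also allow $d=1$.
Put $t_k=1/(k+1)$.

\begin{lemma}
\label{l:slalom}
There are nonnegative $C^\infty$ functions $W$ and $\chi_{k,\alpha}$,
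$\alpha\in\cN_k$, on $\R\times\R^d$ with the following properties. Say that a
path $x:[0,1]\to\R^d$ \emph{spells} a word if
$\int\chi_{k,\alpha_k}(t,x(t))\dd t=1$ for each of its labels $\alpha_k$.
\begin{itemize}
\item[\textup{(i)}] $W$ vanishes for $t\notin[0,1]$ and is bounded with all
its derivatives. The function $\chi_{k,\alpha}$ vanishes for
$t\notin(t_{k+1},t_k)$, and each of its $C^l$ norms grows at most polynomially
in $k$. For every path, $\sum_\alpha\int\chi_{k,\alpha}(t,x(t))\dd t\le1$.
\item[\textup{(ii)}] Every infinite legal word is spelled by a path with
$x(0)=x(1)=0$, $|\dot x_i|\le1$ and $W(t,x(t))\equiv0$.
\item[\textup{(iii)}] For each $E>0$ there is $c_E>0$ such that, for all $m$,
a path of energy at most $E$ with $\int W(t,x(t))\dd t<c_E\,4^{-m^{1/3}}$
spells a legal word of length $m$.
\end{itemize}
\end{lemma}

\begin{proof}
Distances are taken in the maximum norm. Identify $\cN_k$ with
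$\{1,\dots,|\cN_k|\}$. Choose $h_k=C^{-1}k^{-C}$ so small that
$|\cN_k|h_k\le10^{-3}(t_{k+2}-t_{k+3})$. Let $J_k$ be $[t_{k+1},t_k]$ if
$d=2$, and the closed middle third of this interval if $d=1$. Let $x^{(k)}$
denote $x_1$ for odd $k$ and $x_d$ for even $k$. The slabs
\[
Q_{k,\alpha}=\{x:|x^{(k)}-10\alpha h_k|\le4h_k\},\qquad\alpha\in\cN_k,
\]
are disjoint. Let $F_k$ be the set of $(t,x)$ such that either $t\in J_k$ and
$x\notin\bigcup_\alpha Q_{k,\alpha}$, or $t=t_k$ and
$x\in Q_{k-1,\alpha}\cap Q_{k,\alpha'}$ for an illegal pair
$(\alpha,\alpha')$. By mollification choose $\Omega_k\ge0$ equal to $1$ within
distance $h_k$ of $F_k$, equal to $0$ at distance more than $2h_k$, and with
$C^l$ norm at most $C_lh_k^{-l}$. Set
\[
W=\sum_{k\ge1}2^{-k^{1/3}}\Omega_k,\qquad
\chi_{k,\alpha}(t,x)=\beta_k(t)\,\zeta_0(x^{(k)}/h_k-10\alpha).
\]
Here $\beta_k\ge0$ is a fixed bump rescaled to have integral one and support
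in the interior of $J_k$. The cutoff $\zeta_0$ takes values in $[0,1]$, equals
$1$ on $[-4,4]$, and has support in $(-5,5)$. Property (i) follows.

For (ii), let $x^{(k)}(t)=10\alpha_kh_k$ when $t$ is within $3h_k$ of $J_k$,
let $x(0)=x(1)=0$, and interpolate each coordinate linearly elsewhere. By the
choice of $h_k$ the slopes are at most one. The graph of this path is at
distance more than $2h_k$ from $F_k$, for every $k$.

If the graph of a path of energy at most $E$ meets $F_k$, it stays within
$h_k$ of $F_k$ for a time at least $\min(h_k,h_k^2/E)$. Then
$\int W\ge c_E4^{-k^{1/3}}$, with $c_E$ independent of $k$. So a path as in
(iii) avoids $F_1,\dots,F_m$. By connectedness it lies in a single slab
$Q_{k,\alpha_k}$ during $J_k$, for each $k\le m$. The word
$\alpha_1\dots\alpha_m$ is legal and is spelled by the path.
\end{proof}

We call this system of functions a \emph{slalom}, and place it in any unit
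time interval by translation. Let $Y_{k,\alpha}$ be complete vector fields,
with time-one maps $\Phi_{k,\alpha}$, whose $C^l$ norms on compact sets decay
faster than any power of $k$ for each $l$. Then
$\sum\chi_{k,\alpha}(t,x)Y_{k,\alpha}$ is smooth. Along a path spelling
$\alpha_1\dots\alpha_m$, its flow from time $t_{m+1}$ to time $1$ is
\begin{equation}
\label{e:flow}
\Phi_{1,\alpha_1}\circ\dots\circ\Phi_{m,\alpha_m}.
\end{equation}
Note that the labels of large index act first.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{An Example in Dimension Three}
\label{s:three}

\begin{theorem}
\label{t:three}
There are $C^\infty$ functions $f:\R^4\to\R^2$ and $W\ge0$, bounded with all
their derivatives, and a nonempty open set $\mathcal O\subset\R^3$, such that
for the problem
\begin{gather*}
\int_0^4\bigl(\Lambda(u)+W(t,x)\bigr)\dd t\longrightarrow\min,\\
\dot x=u,\qquad(\dot p,\dot q)=f(t,x,p,q),\qquad(x,p,q)(0)=0,\quad(x,p,q)(4)=B,
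\end{gather*}
every $B\in\mathcal O$ outside a countable union of smooth surfaces is totally
irregular. In particular, the totally irregular endpoints have full measure
and are residual in $\mathcal O$.
\end{theorem}

A trajectory which leaves the unbounded arc will be pushed in the direction of
$p$, away from the region where the fine digits of $q$ can be written.

\begin{proof}
Place in $[2,3]$ a slalom with $d=1$, $\cN_k=\{0,1\}^2$ and all pairs legal.
Let $\zeta$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.
For $\alpha=(\epsilon,\delta)$ put
\begin{gather*}
Y_{k,\alpha}(p,q)=2^{-k}\bigl(\epsilon,\ \delta\,\zeta(2^{\sqrt k}p)\bigr),\\
f=(P(t,x),0)+\sum_{k\ge k_0}\sum_\alpha\chi_{k,\alpha}(t,x)\,Y_{k,\alpha}(p,q).
\end{gather*}
The series converges in every $C^l$ norm. The integer $k_0\ge3$ is chosen
below. Let $\mathcal O=(-1,1)\times(0,2^{1-k_0})^2$.

Given $B=(x_B,p_B,q_B)\in\mathcal O$, write
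$(p_B,q_B)=\sum_{k\ge k_0}2^{-k}\alpha_k$ with $\alpha_k\in\{0,1\}^2$. Let $x$
follow $\xi$ on $[0,2]$, spell these labels on $[2,3]$ as in
Lemma~\ref{l:slalom}(ii), and go linearly to $x_B$ on $[3,4]$. While the
$k$-th label acts we have $0\le p\le2^{1-k}\le2^{-\sqrt k}$, so the cutoff
equals $1$. This trajectory therefore ends at $B$, and its cost is $J_0$.

Hence minimizers exist and cost at most $J_0$. Their component $x$ has energy
at most some $E$ independent of $k_0$. Choose $k_0$ so that
\begin{equation}
\label{e:k0}
C_E\,2^{(1-\sqrt m)/24}<c_E\,4^{-m^{1/3}}\qquad\text{for all }m\ge k_0 .
\end{equation}

Take a minimizer and let $z=\int P\dd t$. If $z=0$, its control is unbounded
by Lemma~\ref{l:arc}. Suppose $z>0$. Since $p$ is nondecreasing,
$z\le p(t)<2^{1-k_0}$ for $t\ge2$. So there is a largest integer $m\ge k_0$
with $2^{\sqrt m}z<2$. For $k>m$ and $t\ge2$ the cutoff $\zeta(2^{\sqrt k}p)$
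vanishes, and hence $q(2+t_{m+1})=0$. On the other hand, Lemma~\ref{l:arc} and
\eqref{e:k0} give
\[
\int W\dd t\le C_E\,z^{1/24}<c_E\,4^{-m^{1/3}} .
\]
So $x$ spells some word $\alpha_1'\dots\alpha_m'$, and by \eqref{e:flow}
\[
(p_B,q_B)\in\Phi_{k_0,\alpha'_{k_0}}\circ\dots\circ\Phi_{m,\alpha'_m}
\bigl(\R\times\{0\}\bigr).
\]
Each $\Phi_{k,\alpha}$ adds a constant to $p$ and a smooth function of $p$ to
$q$. The set on the right is thus the graph of a smooth function of $p$. There
are countably many finite words, so $B$ lies on one of countably many fixed
smooth surfaces.
\end{proof}

\begin{remark}
The example satisfies (H1)--(H3) and the hypotheses of Theorem~\ref{t:torres}.
Adjoining $n-3$ equations $\dot y_i=w_i$, with cost $\sum w_i^2$, gives the
same conclusion in each dimension $n\ge3$, with hypersurfaces in place of
surfaces and with $\operatorname{rank}\varphi_u=n-2$. So neither bound in
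Theorem~\ref{t:positive} can be relaxed.
\end{remark}

\begin{remark}
The exceptional set is necessarily dense in $\mathcal O$. Indeed, $V$ is lower
semicontinuous and nonnegative, so for $B_0\in\mathcal O$ and large $M$ the
function $V+M\|\cdot-B_0\|^2$ attains its minimum at some $B$ near $B_0$.
There $V(B+h)\ge V(B)-C\|h\|$ for small $h$. If $B$ were irregular,
Lemma~\ref{l:corank} would put $(0,0,-1)$ in the range of $D\cE$. As $t(b)$ is
affine in $v$, \eqref{e:compare} would give
$V(B+o(\varepsilon))\le V(B)-\varepsilon/2$, a contradiction.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{An Example with Quadratic Cost}
\label{s:quadratic}

\begin{theorem}
\label{t:quadratic}
There is a $C^\infty$ map $f:\R^5\to\R^3$, bounded with all its derivatives,
such that the problem
\begin{gather*}
\int_0^5u^2\dd t\longrightarrow\min,\qquad
\dot x=u,\quad(\dot y,\dot p,\dot q)=f(t,x,y,p,q),\\
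(x,y,p,q)(0)=0,\qquad(x,y,p,q)(5)=B,
\end{gather*}
has the following properties for all $B$ in a subset of $\R^4$ of positive
measure. The endpoint $B$ is totally irregular. It is reached by bounded
controls, but each of them costs at least $V(B)+1$.
\end{theorem}

Now the obstacles belong to the dynamics. The variable $y$ records a sparse
set of digits of $q$, and if an obstacle has been touched, the fine ones among
these digits are later erased.

\begin{proof}
Use the slalom of Section~\ref{s:three}, and define $e_k$, $d_k$ by
$(e_k,d_k)=\sum_\alpha\chi_{k,\alpha}\,\alpha$. Along any path the numbers
$\epsilon_k=\int e_k\dd t$ and $\delta_k=\int d_k\dd t$ lie in $[0,1]$. If the
path spells a word of length $m$, they lie in $\{0,1\}$ for $k\le m$. Let
$\beta\ge0$ be a bump of integral one supported in $(\frac13,\frac23)$. All
sums below start at a large integer $k_0$. The system is $\dot x=u$ and
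\begin{align*}
\dot y&=\sum_i9^{-i}(3e_i+d_{i^2})+\beta(t-4)\sin x,\\
\dot p&=P+W+\sum_k2^{-k}e_k,\\
\dot q&=\sum_k2^{-k}d_k-\beta(t-3)\,F(y,p).
\end{align*}

To define $F$, suppose that $\epsilon_l,\delta_{l^2}\in\{0,1\}$ for
$k_0\le l\le i$. Then $y(3)$ lies in the interval
$\sum_{l\le i}9^{-l}(3\epsilon_l+\delta_{l^2})+[0,9^{-i}/2]$. Different
choices of these digits give intervals at least $9^{-i}/2$ apart. So there are
smooth functions $D_i,A_i:\R\to[0,1]$, with $C^l$ norms at most $C_l9^{il}$,
which on each such interval take the values
\[
D_i=\delta_{i^2},\qquad A_i=p_i:=\sum_{l\le i}2^{-l}\epsilon_l .
\]
Let $\vartheta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$
on $[2,\infty)$. Put
\[
F(y,p)=\sum_i2^{-i^2}D_i(y)\,\vartheta\bigl(2^i(p-A_i(y))\bigr).
\]
All these series converge in every $C^l$ norm.

Let $\Sigma=[0,2^{1-k_0}]^2$. If $x$ follows $\xi$ and then spells an infinite
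word with $W=0$, we have $p(3)-p_i\le2^{-i}$ for all $i$, so $F(y(3),p(3))=0$.
In this way $(p,q)$ reaches any point of $\Sigma$. Always
$0\le y(3)\le\frac12$. Holding $x$ constant on the support of $\beta(t-4)$, we
can change $y$ by any amount in $[-1,1]$, and afterwards steer $x$ freely.
Hence $V\le E_0$ on $[-\frac12,\frac12]^2\times\Sigma$, with $E_0$ independent
of $k_0$. Put $E=E_0+1$, and choose $k_0\ge2$ so that
\[
2^{2-j}<c_E\,4^{-(4j^2)^{1/3}}\qquad\text{for all }j>k_0 .
\]

Consider any control of cost at most $E$ whose final values $(p,q)$ lie in
$\Sigma$. Let $z=\int(P+W)\dd t$, so that $p=z+\sum2^{-k}\epsilon_k$. Suppose
$z>0$. Then $2^{1-j}<z\le2^{2-j}$ for some $j>k_0$, and $x$ spells a word of
length $4j^2$. So $D_i(y(3))=\delta_{i^2}$ and $A_i(y(3))=p_i$ for $i\le2j$.
For $j\le i\le2j$ we have $2^i(p-p_i)\ge2^iz>2$, and the $i$-th term of $F$
cancels the digit $\delta_{i^2}$. Let $\mathcal K$ be the set of integers in
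$[k_0,4j^2]$ other than $j^2,(j+1)^2,\dots,(2j)^2$. Then
\begin{equation}
\label{e:thin}
\Bigl|\,q-\sum_{k\in\mathcal K}2^{-k}\delta_k
+\sum_{i<j}2^{-i^2}\delta_{i^2}\,\vartheta\bigl(2^i(p-p_i)\bigr)\Bigr|
\le2^{-4j^2},\quad 2<2^j(p-p_j)\le5 .
\end{equation}

Let $Z_j$ be the Borel set of points of $\Sigma$ which satisfy \eqref{e:thin}
for some binary digits $\epsilon_l$, $k_0\le l\le j$, and $\delta_k$,
$k\in\mathcal K$. For fixed $p$ there are at most three values of $p_j$, and
$p_j$ determines $p_i$ for $i<j$. Also $|\mathcal K|=4j^2-k_0-j$. So each
vertical section of $Z_j$ has length at most $3\cdot2^{-j}\cdot2^{1-k_0}$. The
set $K=\Sigma\setminus\bigcup_{j>k_0}Z_j$ therefore has measure at least
$(1-3\cdot2^{-k_0})|\Sigma|>0$.

If $B\in[-\frac12,\frac12]^2\times K$, every control of cost at most $E_0+1$
that reaches $B$ has $z=0$, and so is unbounded by Lemma~\ref{l:arc}. This
gives total irregularity and the gap.

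It remains to make $B$ attainable by bounded controls. Add
$\beta_1(t)\gamma(x)$ to $\dot p$ and $\beta_2(t)\gamma(x)$ to $\dot q$. Here
$\beta_1,\beta_2$ are bumps of integral one with disjoint supports in
$(4,4+\frac13)$, and $\gamma$ is smooth, has compact support in
$\{x>\sqrt{5E}\}$, and has a sufficiently large symmetric interval as range.
Controls of cost at most $E$ are unaffected. Using $u=0$ on $[0,4]$, and then
holding $x$ at suitable constants on the supports of $\beta_1$, $\beta_2$ and
$\beta(t-4)$, we reach $B$ with a piecewise constant control.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{A Family of Rays and a Cantor Set}
\label{s:rays}

In the last two examples, trajectories which leave the unbounded arc end in a
small set. If the system is bracket generating, the cost they save can be spent
on moving in all directions, and those arguments break down. We shall instead
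attach a reward to each word. Leaving the arc will move the endpoint along a
ray, and we arrange that the points of interest on this ray are reached
directly by words with a higher reward.

Let $Y=\R\times\R^2$, with points $(p,q)$ and the maximum norm. For an
interval $I$ and an affine map $\ell:\R\to\R^2$ define the \emph{tube}
\[
T(I,\ell,h)=\{(p,q):p\in I,\ |q-\ell(p)|\le h\},\qquad T_0=T([0,1],0,1).
\]
Fix $\nu=2\cdot3^{48}$ and $\rho=2/\nu$, so that $\rho^{1/48}=\frac13$. The
next lemma focuses different digits at different distances, as in Sawyer's
construction \cite{Sawyer}. Because $q$ has two components, the focused set
can be covered by tubes of full length and small total volume; compare the
tube-null sets of \cite{CSV}.

\begin{lemma}
\label{l:tubes}
There are $\omega\in(0,\rho/2]$, disjoint finite alphabets $\cA$ and $\cB$,
and tubes $T^\alpha=T(I^\alpha,\ell^\alpha,\omega)$, $\alpha\in\cA\cup\cB$,
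whose union is $T_0$, such that:
\begin{itemize}
\item[\textup{(i)}] $|I^\alpha|=\rho$ for $\alpha\in\cA$ and $I^\alpha=[0,1]$
for $\alpha\in\cB$; always $|\ell^\alpha(0)|\le1$ and $|(\ell^\alpha)'|\le1$;
\item[\textup{(ii)}] $|\cA|\,\rho\,\omega^2\le8$ and
$|\cB|\,\omega^2\le10^{-3}$;
\item[\textup{(iii)}] if $\alpha\in\cA$, $\max I^\alpha<p\le1$ and
$|q-\ell^\alpha(p)|\le2\nu\omega$, then $(p,q)\in T^\beta$ for some
$\beta\in\cB$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M$ be a large even integer, $\omega=2M^{-M-1}$, and
$D=\{1-M,3-M,\dots,M-1\}^2$. For $1\le i<\nu$ and $1\le l\le M$ put
\[
f_{i,l}=1-\frac lM\Bigl(1-\frac{i+1}\nu\Bigr),\qquad
\phi_{i,l}(p)=\frac{f_{i,l}-p}{f_{i,l}-i/\nu}.
\]
Put $\phi_{i,l}=1$ if $l=0$ or $i=\nu$. For $\alpha=(i,d_0,\dots,d_M)$, with
$1\le i\le\nu$ and $d_l\in D$, let
\[
\ell^\alpha=\sum_{l=0}^MM^{-l-1}d_l\,\phi_{i,l}.
\]
Let $I^\alpha=[\frac{i-1}\nu,\frac{i+1}\nu]$ if $i<\nu$, and
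$I^\alpha=[1-\rho,1]$ if $i=\nu$. On $[0,1]$ we have
$|\phi_{i,l}|,|\phi_{i,l}'|\le\nu$. So the terms of index greater than $l$
contribute at most $\nu M^{-l-1}$ to $\ell^\alpha$ and to its slope. Let $\cA$
consist of those $\alpha$ with $|d_0|\le M-2\nu$. Their tubes lie in $T_0$,
and $|\cA|\omega^2\le4\nu$.

For $p\in[\frac{i-1}\nu,\frac i\nu]$ we have
$1=\phi_{i,0}(p)\le\dots\le\phi_{i,M}(p)\le2$. A vector of norm at most
$M^{-l}\phi_{i,l}(p)$ is within $M^{-l-1}\phi_{i,l}(p)$ of
$M^{-l-1}d_l\phi_{i,l}(p)$ for some $d_l\in D$. Choosing the digits
successively, we approximate any $q$ with $|q|\le1$ to within $\omega$ by some
$\ell^\alpha(p)$. If $|q|\le1-3\nu/M$, this $\alpha$ belongs to $\cA$. To
cover the remaining layer, divide $T_0$ into $\omega^{-2}$ tubes
$T([0,1],\mathrm{const},\omega)$, and put in $\cB$ those which meet the layer.
They contribute at most $C\nu/M$ to $|\cB|\omega^2$, with $C$ absolute.

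For $\alpha\in\cA$ with $i<\nu$, and for $1\le l\le M$, let $\ell^\alpha_{<l}$
be the sum of the terms of index less than $l$. The tube
\begin{equation}
\label{e:well}
T\bigl([0,1],\ \ell^\alpha_{<l},\ 6\nu M^{-l-1}\bigr)
\end{equation}
lies in $T_0$. Divide it into parallel tubes of half-width $\omega$ and put
these in $\cB$. For given $i$ and $l$ there are at most $M^{2l}$ tubes
\eqref{e:well}. So they contribute at most $36\nu^3/M$ to $|\cB|\omega^2$ in
total. Thus (i) and (ii) hold for large $M$.

In (iii) necessarily $i<\nu$, and $|p-f_{i,l}|\le1/M$ for some $l$. Then
$|\phi_{i,l}(p)|\le\nu/M$, so the $l$-th term of $\ell^\alpha(p)$ is at most
$\nu M^{-l-1}$. The later terms together obey the same bound, and
$2\nu\omega\le4\nu M^{-l-1}$. Hence $(p,q)$ lies in \eqref{e:well}.
\end{proof}

We iterate this subdivision. For a word $\sigma=\sigma_1\sigma_2\dots$ in
$\cA\cup\cB$, let $j_k$ be the number of letters of $\cA$ among the first $k$.
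Starting from $p_0=0$ and $\ell_0=0$, define
\begin{gather*}
p_k=p_{k-1}+\rho^{j_{k-1}}\min I^{\sigma_k},\qquad
I_k=[p_k,\,p_k+\rho^{j_k}],\\
\ell_k(p)=\ell_{k-1}(p)
+\omega^{k-1}\ell^{\sigma_k}\bigl(\rho^{-j_{k-1}}(p-p_{k-1})\bigr).
\end{gather*}
We call $T_k=T(I_k,\ell_k,\omega^k)$ the tube of $\sigma_1\dots\sigma_k$, and
say that it has level $k$. The affine map
\begin{equation}
\label{e:rescale}
(p,q)\longmapsto
\bigl(\rho^{-j_{k-1}}(p-p_{k-1}),\ \omega^{1-k}(q-\ell_{k-1}(p))\bigr)
\end{equation}
takes $T_{k-1}$ onto $T_0$ and $T_k$ onto $T^{\sigma_k}$. So the tube of a
word is the union of the tubes of its one-letter extensions.

Call a word \emph{balanced} if $j_k\ge k/2$ for all $k$ up to its length. For
an infinite balanced word, $p_k$ and the coefficients of $\ell_k$ converge,
with error $O(2^{-k})$, to limits $p_\infty$ and $\ell_\infty$. Its \emph{ray}
and its \emph{reward} are
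\[
y_\sigma(z)=\bigl(p_\infty+z,\ \ell_\infty(p_\infty+z)\bigr)\quad(z\ge0),
\qquad R(\sigma)=\sum_{k:\ \sigma_k\in\cB}3^{-k}.
\]

\begin{proposition}
\label{p:rays}
There are a Borel set $K\subset T_0$ of positive measure and $\kappa>0$ with
the following properties. Every $y\in K$ equals $y_\sigma(0)$ for some
infinite balanced word; let $R^*(y)$ be the supremum of the rewards of these
words. For each $Z>0$ there is $C$ such that
\begin{equation}
\label{e:rays}
R(\sigma)+\tfrac16\,z^{1/24}\le R^*(y)+C\,|y-y_\sigma(z)|^\kappa
\end{equation}
for all $y\in K$, all infinite balanced $\sigma$ and all $z\in[0,Z]$.
\end{proposition}

\begin{proof}
By Lemma~\ref{l:tubes}(ii), the tubes of level $k$ with $j_k<k/2$ have total
volume at most $2^k(8\cdot10^{-3})^{k/2}|T_0|$. The sum over $k\ge1$ is less
than $|T_0|/4$. Remove all these tubes from $T_0$. Let $n_0=|\cA|+|\cB|$ and
$\varepsilon_k=\varepsilon_0(2n_0)^{-k}$. For each $k\ge0$, remove also the
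closed $\varepsilon_k$-neighbourhoods of the boundaries of the $n_0^k$ tubes
of level $k$. The tubes are convex subsets of $T_0$, so this removes a total
volume of at most $C\varepsilon_0$. For small $\varepsilon_0$ the remaining
set $K$ has positive measure. Put $\kappa=\log3/\log(2n_0)$. We use two facts.

(A) \emph{If $y\in K$ lies in the tube of a finite word, that word extends to
an infinite balanced word $\sigma'$ with $y_{\sigma'}(0)=y$.} Indeed, extend
it so that all its tubes contain $y$. It is balanced by the definition of $K$,
and so its tubes shrink to $y_{\sigma'}(0)$. The empty word gives the first
assertion of the proposition.

(B) \emph{Let $\sigma$ be infinite and balanced. If $p\ge p_\infty$ and
$p\in I_{k-1}\setminus I_k$, then $\sigma_k\in\cA$, and $(p,\ell_\infty(p))$
lies in the tube of $\sigma_1\dots\sigma_{k-1}\beta$ for some $\beta\in\cB$.}
Indeed, $I_k\neq I_{k-1}$ forces $\sigma_k\in\cA$, and $p>\max I_k$ because
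$p_\infty\in I_k$. For $i>k$ we have
$\rho^{-j_{i-1}}|p-p_{i-1}|\le\rho^{k-i}$. Hence
\[
|\ell_\infty(p)-\ell_k(p)|\le\sum_{i>k}2\,\omega^{i-1}\rho^{k-i}
\le4\omega^k/\rho=2\nu\omega^k ,
\]
and Lemma~\ref{l:tubes}(iii) applies after the change of variables
\eqref{e:rescale}.

Now let $y'=y_\sigma(z)$, $p=p_\infty+z$ and $\varepsilon=|y-y'|$. If
$\varepsilon>\varepsilon_0$, then \eqref{e:rays} holds for large $C$.
Otherwise let $m=\sup\{l:\varepsilon\le\varepsilon_l\}\le\infty$, so that
$3^{-m}\le C\varepsilon^\kappa$. The points $y$ and $y'$ lie in the same tubes
of level at most $m$. In particular $p\in I_0$. Let $k$ be the first index
with $p\notin I_k$; we have $k=\infty$ exactly when $z=0$.

Suppose that $k$ is finite and $k\le m$. By (B) and (A), $y$ is the origin of
the ray of a balanced word that agrees with $\sigma$ before position $k$ and
has there a letter of $\cB$ in place of a letter of $\cA$. Therefore
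\[
R^*(y)\ge R(\sigma)+3^{-k}-\sum_{i>k}3^{-i}=R(\sigma)+\tfrac12\,3^{-k}.
\]
Also $z\le|I_{k-1}|\le\rho^{(k-1)/2}$, so $z^{1/24}\le3^{1-k}$. This gives
\eqref{e:rays}.

In the remaining case, let $l\le m$ be finite, so that $l<k$. Then
$y'\in T_l$: this follows from (B) if $k$ is finite, and from the nesting of
the tubes if $z=0$. So $y\in T_l$, and (A) gives
$R^*(y)\ge R(\sigma)-\frac12\,3^{-l}$. Moreover
$z^{1/24}\le|I_l|^{1/24}\le3^{-l}$. Taking $l=m$, or letting $l\to\infty$ if
$m=\infty$, we obtain \eqref{e:rays}.
\end{proof}

Fix an integer $s\ge\max(2,4/\kappa)$. Let $G$ be the product of three
filiform Carnot groups of step $s$. Its first layer has dimension six, and we
identify its last layer, which is central, with $Y$. We use graded exponential
coordinates, and write $\Pi:G\to Y$ for the projection on the last layer,
$\delta_r$ for the dilations, and $d$ for the left-invariant
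Carnot--Carath\'eodory distance. Recall (see \cite{LeDonne}) that
\begin{equation}
\label{e:ballbox}
|\Pi(g)|\le C\,d(0,g)^s,\qquad
C^{-1}|g-g'|\le d(g,g')\le C|g-g'|^{1/s},
\end{equation}
the latter on bounded sets. The projection $g\mapsto\bar g$ onto the Carnot
group $\bar G=G/Y$ does not increase distances.

\begin{lemma}
\label{l:cantor}
There are finite nonempty sets $D_k\subset G$, of at most polynomially growing
size, with $d(0,c)\le C2^{-k}$ for $c\in D_k$, such that the compact set
$\mathcal C=\{c_1c_2c_3\cdots:c_k\in D_k\}$ projects onto a set of positive
measure in $\bar G$, and
\begin{equation}
\label{e:section}
d(c,c')\le C\,d(\bar c,\bar c')^{1/2}\qquad(c,c'\in\mathcal C).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar n=\dim\bar G$ and $F=[0,1)^{\bar n}\subset\bar G$. Each coordinate
of a product is the sum of the corresponding coordinates of the factors and a
polynomial in coordinates of lower layers. Solving layer by layer, we see that
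the left translates $\gamma F$, $\gamma\in\mathbb Z^{\bar n}$, partition
$\bar G$.

Let $r_0=1$, $r_k=r_{k-1}(k+k_1)^{-2}$ with $k_1$ large, and
$F_k=\delta_{r_k}F$. Let $D_k$ consist of those
$\gamma\in\delta_{r_k}\mathbb Z^{\bar n}$ for which the closed
$r_k$-neighbourhood of $\gamma F_k$ lies in $F_{k-1}$. Regard them as elements
of $G$ with zero last layer. Then $d(0,\gamma)\le Cr_{k-1}$, and comparing
volumes shows that $|D_k|$ grows at most polynomially.

A point of $F_{k-1}$ not covered by these translates is within distance $Cr_k$
of the complement of $F_{k-1}$. By dilation, and the comparison of distances
on $\bar G$, such points occupy a fraction at most $C(k+k_1)^{-2}$ of
$F_{k-1}$. So the cells $\bar c_1\cdots\bar c_kF_k$, which are nested and are
disjoint for fixed $k$, have total measure bounded below independently of $k$.
A point lying in a cell of every level belongs to $\bar{\mathcal C}$. Hence
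$\bar{\mathcal C}$ has positive measure.

Suppose the sequences defining $c$ and $c'$ first differ at index $k$. Then
$d(c,c')\le Cr_{k-1}$. The balls of radius $r_{k+1}$ about $\bar c$ and
$\bar c'$ lie in different cells of level $k$. So
$d(\bar c,\bar c')\ge r_{k+1}\ge r_{k-1}^2/C$, which proves \eqref{e:section}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{An Example with Bracket Generating Dynamics}
\label{s:carnot}

Let $X_1,\dots,X_6$ be an orthonormal basis of left-invariant fields for the
first layer of $G$. Together with $\partial_{x_1},\partial_{x_2}$ they
generate the Lie algebra of the Carnot group $\R^2\times G$.

\begin{theorem}
\label{t:carnot}
There are a $C^\infty$ drift $f$ and a bounded $C^\infty$ function $U$ such
that the problem on $\R^2\times G$
\begin{gather*}
\int_0^5\bigl(\Lambda(u_1)+\Lambda(u_2)+\|w\|^2+U(t,x)\bigr)\dd t
\longrightarrow\min,\\
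\dot x=u,\qquad\dot g=f(t,x,g)+\sum_{i=1}^6w_iX_i(g),\qquad
(x,g)(0)=0,\quad(x,g)(5)=B,
\end{gather*}
satisfies \textup{(H1)--(H3)} and has a set of totally irregular endpoints of
positive measure.
\end{theorem}

\begin{proof}
\emph{The data.} We use two slaloms with $x\in\R^2$. The first, with functions
$W$ and $\chi_{k,j,\alpha}$, is placed in $[2,3]$. Its labels of index $k$ are
the pairs $(j,\alpha)$, with $j$ an integer and $\alpha\in\cA\cup\cB$, such
that
\[
(k-1)/2\le j\le k-1,\qquad j+\mathbf 1_{\cA}(\alpha)\ge k/2 .
\]
The label $(j,\alpha)$ may be followed by $(j',\alpha')$ exactly when
$j'=j+\mathbf 1_{\cA}(\alpha)$. Legal words thus correspond to balanced words
$\sigma$, the $k$-th label being $(j_{k-1},\sigma_k)$. With
$\varsigma=\rho^j\min I^\alpha$, define on $Y$ the affine field
\[
Y_{k,j,\alpha}(p,q)=\Bigl(\varsigma,\
\omega^{k-1}\ell^\alpha\bigl(\rho^{-j}(p+\varsigma/2)\bigr)\Bigr).
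\]
Its coefficients are $O(2^{-k})$, and its time-one map is
\[
(p,q)\longmapsto\Bigl(p+\varsigma,\
q+\omega^{k-1}\ell^\alpha\bigl(\rho^{-j}(p+\varsigma)\bigr)\Bigr).
\]
So the composition \eqref{e:flow} sends $(z,0)$ to
\begin{equation}
\label{e:holonomy}
\bigl(p_m+z,\ \ell_m(p_m+z)\bigr)=y_\sigma(z)+O(2^{-m}),
\end{equation}
uniformly for bounded $z$.

The second slalom, with functions $W'$ and $\chi'_{k,c}$, is placed in
$[3,4]$. Its labels are the elements $c\in D_k$, and all pairs are legal. Let
$Z_c$ be the right-invariant field whose time-one map is left multiplication
by $c$. Regarding vectors of $Y$ as central fields on $G$, put
\begin{align*}
f&=\lambda P(t,x_1)\,\partial_p+\sum\chi_{k,j,\alpha}\,Y_{k,j,\alpha}(\Pi(g))
+\sum\chi'_{k,c}\,Z_c(g),\\
U&=W+W'-\mu\sum_{k,\,j,\,\alpha\in\cB}3^{-k}\chi_{k,j,\alpha}.
\end{align*}
The constants $\lambda\ge1$ and $\mu\in(0,1]$ are chosen at the end; no other
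constant depends on them. The data are $C^\infty$. Hypotheses (H1)--(H3) hold
because the controlled fields are linearly independent and $L$ has quadratic
growth.

Since $Y$ is central and the two slaloms act at different times, every
trajectory has the form $g(t)=c(t)\,y(t)\,g_w(t)$, where the three factors
start at $0$, $y(t)\in Y$, and
\begin{gather*}
\dot g_w=\sum w_iX_i(g_w),\qquad \dot c=\sum\chi'_{k,c'}\,Z_{c'}(c),\\
\dot y=(\lambda P,0)+\sum\chi_{k,j,\alpha}\,Y_{k,j,\alpha}\bigl(y+\Pi(g_w)\bigr).
\end{gather*}
In particular, trajectories of bounded cost stay in a bounded set.

\emph{Upper bound.} Consider the endpoints $B=(x_B,c_By_B)$ with
$x_B\in[-1,1]^2$, $c_B\in\mathcal C$ and $y_B\in K$, where $K$ is the set of
Proposition~\ref{p:rays}. By Lemma~\ref{l:cantor} and Fubini's theorem they
form a set of positive measure. Take $w=0$. Let $x$ follow $(\xi,0)$, then
spell a balanced word $\sigma$ with $y_\sigma(0)=y_B$, then spell the factors
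of $c_B$, and then go linearly to $x_B$. By \eqref{e:flow} and
\eqref{e:holonomy}, with $m\to\infty$, this trajectory ends at $B$. Its cost
is $J_0-\mu R(\sigma)$. Hence minimizers exist, and
\begin{equation}
\label{e:upper}
V(B)\le J_0-\mu R^*(y_B).
\end{equation}

\emph{Lower bound.} Take any minimizer and put
\[
z=\lambda\int P\dd t,\qquad S=\int\bigl(\|w\|^2+W+W'\bigr)\dd t .
\]
The negative term of $U$ contributes at least $-\frac12$ to the cost. So $S$
and the energy of $x$ are bounded by a constant $E$. We have
$d(0,g_w(t))\le CS^{1/2}$, and $c(t)$ is bounded. Since
$c(5)y(5)g_w(5)=c_By_B$, the point $y(5)$ is bounded too. Its first coordinate
is at least $z$. Thus $z\le Z$ for a constant $Z$.

Let $c_E$ serve for both slaloms, and let $m\le\infty$ be the supremum of the
integers $l\ge1$ with $S<c_E4^{-l^{1/3}}$, or $m=0$ if there is none. Then
\begin{equation}
\label{e:flat}
2^{-m}\le C_iS^i\qquad\text{for every }i\ge1 .
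\end{equation}
In each slalom $x$ spells a legal word of length $m$. Extend the first to an
infinite balanced word $\sigma$, by letters of $\cA$. Extend the second
arbitrarily, and let $\hat c\in\mathcal C$ be its product. If $S=0$, both
words are already infinite, and the estimates below hold by passing to the
limit.

The labels of index greater than $m$ move $y$ by $O(2^{-m})$. By
\eqref{e:ballbox}, the term $\Pi(g_w)$ changes $y(5)$ by $O(S^{s/2})$. So
\eqref{e:holonomy} and \eqref{e:flat} give
\begin{equation}
\label{e:first}
|y(5)-y_\sigma(z)|\le CS^{s/2}.
\end{equation}
Likewise $c(5)$ and $\hat c$ both equal $c_1\cdots c_m$ times an element of
norm $O(2^{-m})$. Hence $d(c(5),\hat c)\le C2^{-m/s}\le CS^{1/2}$, and
\[
d\bigl(c_By_B,\ \hat c\,y(5)\bigr)\le CS^{1/2}.
\]
Projecting to $\bar G$ and using \eqref{e:section}, we get
$d(c_B,\hat c)\le CS^{1/4}$. As $Y$ is central, the triangle inequality gives
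$d(y_B,y(5))\le CS^{1/4}$, and so $|y_B-y(5)|\le CS^{s/4}$. Together with
\eqref{e:first} and $s\kappa\ge4$, this yields
$|y_B-y_\sigma(z)|^\kappa\le CS$. Proposition~\ref{p:rays} now gives
\[
R(\sigma)\le R^*(y_B)-\tfrac16z^{1/24}+CS .
\]

The negative term of $U$ contributes at least $-\mu(R(\sigma)+3^{-m})$ to the
cost, and $3^{-m}\le CS$. Applying Lemma~\ref{l:arc} to $x_1$, we conclude
that
\[
V(B)\ge J_0-\mu R^*(y_B)
+\Bigl(\frac\mu6-C_E\lambda^{-1/24}\Bigr)z^{1/24}+(1-C\mu)\,S .
\]
Choose $\mu$ with $C\mu\le1$, and then $\lambda$ with
$C_E\lambda^{-1/24}<\mu/6$. Comparison with \eqref{e:upper} forces $z=0$. By
Lemma~\ref{l:arc}, $u_1=\frac23t^{-1/3}$ almost everywhere on $[0,\frac13]$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Final Remarks}

Under (H1)--(H3), the normality assumption in Lipschitzian regularity can be
dropped for almost every endpoint, in all problems of state dimension $n$,
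exactly when $n\le2$. From dimension three on, the minimizers excluded by
Theorem~\ref{t:torres} may be the only ones for almost every endpoint of an
open set. A random perturbation of the boundary data therefore need not
restore regularity. By Theorem~\ref{t:quadratic} it need not remove the
Lavrentiev phenomenon either, even for the cost $\int u^2$.

The examples have limits. They depend on time and use flat functions, so they
say nothing about analytic data. Theorem~\ref{t:quadratic} has a strongly
convex cost but no bracket condition, and Theorem~\ref{t:carnot} has the
bracket condition but a cost which is only convex. We have not obtained both
features in one example. Nor have we decided whether the conclusion of
Theorem~\ref{t:quadratic} can hold in dimension three.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
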